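# Exact Restructuring and Pruning of a Layer under Hard Error and Communication Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

To run a trained layer on $P$ workers, one assigns its neurons to the workers and prunes the weights that cross between them. Abdi, Rashidi, Fekri and Krishna asked for the fewest cross-edges under a hard bound on the error. Their main theorem solves a penalized substitute for this problem, for one penalty, in $O(N^3)$ time, where $N$ is the number of neurons. We solve the constrained problem itself, exactly and for all budgets at once. For a layer with $d$ inputs and $B$-bit weights, our randomized algorithm takes time $N\,2^P\,\mathrm{poly}(d,B,\log N)$. This is near-linear in $N$, and polynomial whenever $P=O(\log(dN))$. For arbitrary $P$, the same algorithm is quasi-polynomial. The published exact methods that we know have either $P$ in the exponent of $d$ or $N$, or a running time exponential in $B$. We also show that the penalized problem, however it is tuned, can require $d/2-1$ cross-edges where one suffices.

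## 1 Introduction

When a neural network is spread over several processors, every weight joining two of them creates traffic. The RePurpose algorithm of Abdi et al. [1] reduces this traffic by permuting the neurons of a layer and pruning its weights. Their goal is to minimize the number of cross-edges subject to an error bound. They regard that problem as computationally out of reach, and their Theorem 2 instead minimizes a weighted sum of error and edge counts. A weighted sum reaches only the convex hull of the trade-off curve, and a prescribed budget may call for a point that is not on it.

Earlier methods that apply to this task fall into three groups.

- *Faster assignment algorithms.* The penalized problem is a transportation problem. It has fast algorithms for few workers [2, 3], and can be solved by almost-linear [4] or near-linear [5] minimum-cost flow. These algorithms do not handle a hard budget.

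- *Approximation and algebraic algorithms.* Budgeted matching has approximation schemes [6, 7], but they take exponential time at the accuracy needed for an exact answer. Determinant methods [8, 9] handle exact constraints in time polynomial in the *magnitudes* of the numbers, and so exponential in $B$. Rounding the numbers gives an approximate trade-off curve [10]. The randomized algorithm for the related top-$k$ matching problem also requires polynomially bounded weights [11]. A recent preprint gives a deterministic algorithm for bipartite exact matching without costs [12].

- *Exact algorithms for few workers.* Dynamic programming over the loads takes $N^{O(P)}\mathrm{poly}(d)$ operations. Block-structured integer programming [13] takes $(Pd)^{O(P^2)}N^{1+o(1)}$. These are the closest results to ours, and their bounds are polynomial only for constant $P$.

We remove $P$ from the exponents of both $d$ and $N$, while keeping the dependence on $B$ polynomial. The output also contains the optimum of [1, Theorem 2] for every value of the communication penalty.

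Several ingredients have earlier sources. Our proximity argument follows Eisenbrand and Weismantel [14], and the determinant encoding follows [8, 9]. Bit scaling is classical [15], and a recent algorithm for the travelling salesman problem also rebuilds a compressed description after each bit [16]. Rank bounds for matrices of partial derivatives go back to [17], and learning from low-rank matrices to [18]. Storing the coordinates that have few predecessors is analogous to the low-cone method of [19]. Recovering further coefficients from an equation satisfied by the known ones is in the spirit of [20].

### Notations

The weight matrix is $W\in\mathbb Q^{d\times N}$, with $d\ge2$ and one column per neuron. The Frobenius norm is $\|\cdot\|_F$, the number of nonzero entries is $\|\cdot\|_0$, and $\odot$ is the entrywise product. The submatrix of $Y$ with rows $H$ and columns $I$ is $Y[H,I]$, and $Y[I]$ keeps all rows. We write $c(I)=\sum_{e\in I}c_e$. Logarithms are to base 2. The input numbers have a common denominator, and this denominator and all numerators have at most $B$ bits.

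## 2 Problem Statement and Approach

Worker $p$ holds $\iota_p$ of the inputs and must receive exactly $n_p$ neurons. Workers that hold no inputs are interchangeable and can be merged, so we assume $P\le d+1$. The binary mask $M$ marks the positions whose input and output belong to different workers. The constrained problem, equation (3) of [1], is

$$\min_{\widehat W,\Pi}\ \|M\odot\widehat W\|_0\quad\text{s.t.}\quad\|\widehat W-W\Pi^{\mathsf T}\|_F^2\le\epsilon, \tag{1}$$

where $\Pi$ is a permutation matrix. The problem solved in [1] is, for $\eta_1,\eta_2\ge0$,

$$\min_{\widehat W,\Pi}\ \|\widehat W-W\Pi^{\mathsf T}\|_F^2+\eta_1\|\widehat W\|_0+\eta_2\|M\odot\widehat W\|_0. \tag{2}$$

We compute the *frontier*

$$\Phi(K)=\min\big\{\|\widehat W-W\Pi^{\mathsf T}\|_F^2+\eta_1\|\widehat W\|_0\ :\ \|M\odot\widehat W\|_0\le K\big\}$$

for all $0\le K\le K_{\max}:=\sum_pn_p(d-\iota_p)$.

**Remark 1.** The frontier solves both problems. The optimum of (2) is $\min_K(\Phi(K)+\eta_2K)$. With $\eta_1=0$, the optimum of (1) is the least $K$ with $\Phi(K)\le\epsilon$.

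The method can be summarized as follows.

> We raise $K$ one unit at a time. Each step involves only $\mathrm{poly}(d)$ neurons, and is solved by revealing the costs bit by bit. After each bit, all nearly optimal solutions are represented by a short list of coordinates in a random basis. A rank bound allows the missing coordinates to be recovered, so the list can be rebuilt at the same size for the next bit.

## 3 Frontier: Restructuring and Pruning under Every Budget

An *option* is a pair $o=(p,k)$ with $0\le k\le d-\iota_p$. It places a neuron on worker $p$ and keeps its $k$ cross weights of largest magnitude. For neuron $i$, its cost is

$$c(i,o)=\sum_{j\text{ held by }p}\min(W_{ji}^2,\eta_1)+\eta_1k+\big(\text{sum of squares of the other cross weights}\big).$$

A *configuration* $x$ gives each neuron $i$ an option $x_i$ and respects the loads $n_p$. Its *count* is the sum of the values $k$. Let $F(K)$ be the least cost of a configuration with count exactly $K$.

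**Lemma 1.** $\Phi(K)=\min_{K'\le K}F(K')$.

Let $\ell=2P^2d$. For a configuration $x$ and options $o,o'$, the *shortlist* of $(o,o')$ consists of the $\ell$ neurons with $x_i=o$ for which $c(i,o')-c(i,o)$ is smallest. If fewer than $\ell$ neurons use $o$, it contains all of them.

**Lemma 2.** If $x$ attains $F(K)$ and $K<K_{\max}$, then some configuration attaining $F(K+1)$ differs from $x$ only on shortlisted neurons.

It remains to optimize over the shortlisted neurons, which is an instance of the following *core problem*. There are $\nu$ items and a set $\mathcal E$ of $n$ choices, divided into parts $\mathcal E_1,\dots,\mathcal E_P$. Each choice $e$ belongs to one item, and has a count $k_e\in\{0,\dots,d\}$ and an integer cost $c_e\ge0$. We are given a target $K$ and loads $\nu_p$ with sum $\nu$.

A set $I\subseteq\mathcal E$ is *balanced* if $|I\cap\mathcal E_p|=\nu_p$ for all $p$. It is *feasible* if it is balanced, contains exactly one choice of each item, and has $k(I)=K$.

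**Theorem 3.** Suppose that a feasible set exists and that the costs have at most $B$ bits. A randomized algorithm finds a feasible set of minimum cost with probability at least $2/3$. For every $\sigma\ge0$, its running time is at most
$$2^{P/2^\sigma}\,(nd)^{O(1+\sigma)}\,\mathrm{poly}(B).$$

**Algorithm 1 (Frontier).**

1. Find a configuration $x$ attaining $F(0)$ by solving a transportation problem.
2. For $K=0,\dots,K_{\max}-1$:
   - Freeze the neurons that are on no shortlist of $x$.
   - Apply Theorem 3 to the other neurons, with the remaining loads and the target that makes the total count $K+1$.
   - Repeat this $O(\log(dN))$ times, and update $x$ to the cheapest feasible result.
3. Return the prefix minima of the costs and the sequence of updates.

**Theorem 4 (main result).** With probability at least $1-1/(dN)$, Algorithm 1 computes $\Phi(K)$ and an optimal configuration for every $K$. It therefore solves (1) for every $\epsilon$ when $\eta_1=0$, and solves (2) for every $\eta_2$. For every $\sigma\ge0$, its running time is at most
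$$N\cdot2^{P/2^\sigma}\cdot d^{\,O(1+\sigma)}\cdot\mathrm{poly}(B,\log N),$$
with absolute implied constants.

Taking $\sigma=0$ gives $N\,2^P\,\mathrm{poly}(d,B,\log N)$. A larger constant $\sigma$ replaces $2^P$ by $2^{\delta P}$ for any fixed $\delta>0$. Taking $\sigma=\log P$ gives $N\,d^{O(1+\log P)}\,\mathrm{poly}(B,\log N)$.

**Remark 2.** The constant in the exponent of $d$ is very large, so this is a complexity result and not a practical procedure. If only (2) is wanted, for a single penalty, an assignment algorithm is faster.

## 4 Comparison with the Penalized Problem

We compare (1) and (2) through two constructions. The first shows that tuning $\eta_2$, as suggested in [1], does not solve (1) even approximately.

**Proposition 5.** For every even $d\ge4$, there is an instance with $P=N=2$ in which one cross-edge suffices for (1), but for $\eta_1=0$ and every $\eta_2\ge0$, each minimizer of (2) that meets the error bound has at least $d/2-1$ cross-edges.

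The second shows why (1) is harder than an assignment problem. In *minimum-cost exact matching*, a bipartite graph has red and blue edges with nonnegative integer costs written in binary. The question is whether some perfect matching has exactly $k$ red edges and cost at most $c^*$.

**Proposition 6.** Minimum-cost exact matching reduces in polynomial time to (1) with $P=N$.

A polynomial bound for all $P$ would thus give a polynomial algorithm for this matching problem. We know of none, and we do not obtain one here.

## 5 Conclusion

The trade-off between error and communication in one layer can be computed exactly, including the points that no penalty reaches. The running time is near-linear in the number of neurons, polynomial for logarithmically many workers, and quasi-polynomial in general. We leave open a deterministic algorithm with these bounds, and a polynomial bound for all $P$.

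## Appendix A: Sketches of Nearly Optimal Solutions

This appendix develops the tools for Theorem 3. We work over a finite field $\mathbb F$ of characteristic 2, so determinants have no signs. Its size $q$ is chosen in Section B.3.

### A.1 Slices and frames

Fix an order on each part $\mathcal E_p$. A *frame* is a block-diagonal matrix $g$ in the group $\mathcal G=\prod_p\mathrm{GL}(\mathbb F^{\mathcal E_p})$. For a function $\psi$ from balanced sets to $\mathbb F$ and a balanced set $I$, define
$$\psi_I(g)=\sum_{H\text{ balanced}}\psi(H)\det g[H,I].$$
Note that $\det g[H,I]=0$ if $H$ is unbalanced. The Cauchy–Binet formula therefore gives
$$\psi_I(gh)=\sum_{H\text{ balanced}}\psi_H(g)\det h[H,I]. \tag{3}$$

Let $c'$ be any nonnegative integer cost vector, and let $\mu$ be its minimum over the feasible sets. For $0\le s\le\nu$, the indicator function of the feasible sets with $c'(H)=\mu+s$ is called a *slice*.

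Let $Z(y,z)$ be the $\nu\times n$ matrix whose column $e$ has the entry $y^{k_e}z^{c'_e}$ in the row of its item, and zeros elsewhere. By Cauchy–Binet,
$$\det\big((Z(y,z)g)[I]\big)=\sum_Hy^{k(H)}z^{c'(H)}\det g[H,I],$$
where $H$ ranges over the balanced sets with one choice per item. The degree in $y$ is less than $r:=\nu d+1$. We extract the coefficient of $y^K$ by interpolation at distinct points $y_1,\dots,y_r\in\mathbb F$. This gives constants $\alpha_t\in\mathbb F$ such that
$$\sum_{H\text{ feasible}}z^{c'(H)}\det g[H,I]=\sum_{t=1}^r\alpha_t\det\big((Z(y_t,z)g)[I]\big). \tag{4}$$

We use the parameters
$$\rho=r(\nu+1),\quad J=\lceil\log\rho\rceil,\quad m=(12+2^{12})J,\quad R=\rho2^m,\quad V=(2^{13m}nR^2)^2.$$
Since $\nu\le n$, we have $V=(nd)^{O(1)}$.

### A.2 The stored coordinates

For balanced sets, write $H\preceq I$ if, in every part and for every $t$, the $t$-th element of $H$ is no later than the $t$-th element of $I$. Equivalently, no final segment of a part contains more elements of $H$ than of $I$. The least set $I^0$ consists of the first $\nu_p$ elements of each part. Define
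$$\mathord{\downarrow}I=\{H:H\preceq I\},\qquad\mathcal B_U=\{I:|\mathord{\downarrow}I|\le U\}.$$
The *sketch* of $\psi$ at $g$ is the list $(\psi_I(g))_{I\in\mathcal B_V}$.

**Lemma 7.**

(a) $|\mathcal B_U|\le U^{3+\sigma}\,2^{P/2^\sigma}$ for every $\sigma\ge0$.

(b) If $I'$ arises from $I$ by exchanging two adjacent positions of a part, then $|\mathord{\downarrow}I'|\le2|\mathord{\downarrow}I|$.

*Proof.* (a) Write the indicator string of $I$ in a part as
$$1^*\,(0^{a_1}1^{b_1})\cdots(0^{a_t}1^{b_t})\,0^*,\qquad a_i,b_i\ge1,\quad t\ge0.$$
The pairs $(a_i,b_i)$ determine the string, because its length and its number of ones are fixed. Any rearrangement inside the parentheses gives a set in $\mathord{\downarrow}I$. Hence $|\mathord{\downarrow}I|\ge\prod(a_i+b_i)$, where the product runs over the pairs of all parts. Put
$$\theta=\sum_{a,b\ge1}(a+b)^{-3-\sigma}\le2^{-\sigma}\big(\zeta(2)-\zeta(3)\big)\le2^{-\sigma-1}.$$
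Summing over all lists of pairs, we obtain
$$|\mathcal B_U|\,U^{-3-\sigma}\le\sum_I|\mathord{\downarrow}I|^{-3-\sigma}\le(1-\theta)^{-P}\le4^{\theta P}\le2^{P/2^\sigma}.$$

(b) The claim is clear if $I'\preceq I$. Otherwise, in some part, $I'$ replaces the $t$-th element $e$ of $I$ by $e+1$. Any $H\in\mathord{\downarrow}I'\setminus\mathord{\downarrow}I$ has $t$-th element $e+1$ in that part, and its preceding element, if any, is earlier than $e$. Replacing $e+1$ by $e$ maps these sets injectively into $\mathord{\downarrow}I$. ∎

The number $|\mathord{\downarrow}I|$ counts increasing sequences with given upper bounds, so dynamic programming computes it in polynomial time. Every $I\ne I^0$ can be lowered by an adjacent exchange, and $\mathcal B_U$ is closed downwards. A search from $I^0$ therefore lists $\mathcal B_U$ in time $|\mathcal B_U|\,\mathrm{poly}(n)$.

### A.3 A rank bound for every missing coordinate

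A *window* of $I$ is a subset $X$ of one part, with $|X|\ge2$, in which all elements of $X\setminus I$ precede all elements of $X\cap I$. We also require $|X\cap I|=1$ (type 1) or $|X\setminus I|=1$ (type 2). A *state* of $X$ is a subset of $X$ of size $|X\cap I|$, so there are $|X|$ states.

A *box* is a family of disjoint windows of the same type. Its *members* are the sets that agree with $I$ outside the windows and have an arbitrary state in each window. Every member lies in $\mathord{\downarrow}I$.

A *test* for $I$ consists of a box with at most $m$ windows, a division of these windows into two groups, and a collection of joint states of the first group. The states in this collection index the rows, and all joint states of the second group index the columns. A row and a column together specify a member $H$. Let $T(\psi,g)$ be the matrix with entries $\psi_H(g)$.

**Lemma 8.** For each $I\notin\mathcal B_V$, one can construct in polynomial time a test such that, for every slice $\psi$ and every frame $g$, the rank of $T(\psi,g)$ is smaller than both its number of rows and its number of columns.

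*Proof.* We first reduce to a single determinant. Suppose that, for every $\nu\times n$ matrix $Y$ in characteristic 2, the test matrix with entries $\det Y[H]$ has rank at most $R_1$. We claim that every slice then satisfies
$$\operatorname{rank}T(\psi,g)\le\rho R_1. \tag{5}$$

Form the test matrix from the left side of (4), and divide it by $z^\mu$. Its entries lie in $\mathbb F[z]$, and by (4) its rank over $\mathbb F(z)$ is at most $rR_1$. Since $\mathbb F[z]$ is a principal ideal domain, its columns generate a free module of rank at most $rR_1$. The matrix is therefore a product $C(z)C'(z)$ of polynomial matrices with inner dimension at most $rR_1$. Its coefficient of $z^s$ is the test matrix of the slice, and equals $\sum_{i=0}^sC_iC'_{s-i}$. This has rank at most $(s+1)rR_1\le\rho R_1$, which proves (5).

A rank bound is a collection of polynomial identities. In bounding $R_1$, we may thus assume that the entries of $Y$ are independent indeterminates.

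Call the elements of $I\setminus I^0$ *particles* and those of $I^0\setminus I$ *holes*. Each part has equally many of each, and its holes precede its particles.

*Case 1: there are at least $m$ particles.* Choose $m$ disjoint windows, each consisting of a hole and a particle. Index each member by the set $U\subseteq\{1,\dots,m\}$ of windows in which it contains the particle.

Multiply $Y$ on the left so that the columns of the member $U=\emptyset$ form the identity. This scales all maximal minors by the same nonzero factor. The minor of the member $U$ becomes $\det G[U,U]$, for a single $m\times m$ matrix $G$.

Split the windows into a first group $A'$ of size $2^{12}J$ and a second group $A$ of size $12J$. As rows, take the subsets $S'\subseteq A'$ of size $J$. The columns are all subsets $S\subseteq A$. There are at least $2^{12J}$ rows and exactly $2^{12J}$ columns.

Expand $\det G[S'\cup S,S'\cup S]$ over permutations. Group the terms by the set $Q\subseteq S$ of rows matched to columns in $S'$, and the set $Q'\subseteq S$ of columns matched to rows in $S'$. The result is
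$$\sum_{\substack{Q,Q'\subseteq A\\|Q|=|Q'|\le J}}f_{Q,Q'}(S')\cdot\mathbf 1[Q,Q'\subseteq S]\,\det G[S\setminus Q,\,S\setminus Q'].$$
Here $f_{Q,Q'}(S')$ sums the products of entries of $G$ over the bijections $S'\cup Q\to S'\cup Q'$ that send $Q$ into $S'$. It does not depend on $S$, so each summand has rank at most one. Hence
$$R_1\le\Big(\sum_{j\le J}\binom{12J}{j}\Big)^2\le(12\mathrm e)^{2J}<2^{11J}.$$
Since $\rho\le2^J$, (5) gives rank less than $2^{12J}$, as required.

*Case 2: there are fewer than $m$ particles.* We first find a box with more than $nR^2$ members.

If $H\preceq I$, then $H\setminus I^0$ can be mapped injectively to the particles, each element going to an equal or later position of its part. Let $D^+$ be the number of subsets of $\mathcal E\setminus I^0$ that have such a map. Similarly, $I^0\setminus H$ can be mapped injectively to holes at equal or earlier positions. Let $D^-$ count the subsets of $I^0$ with that property. Then $D^+D^-\ge|\mathord{\downarrow}I|>V$, so one of $D^+,D^-$ exceeds $2^{13m}nR^2$.

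Consider $D^+$. In each part, number the positions after $I^0$ as $1,2,\dots$. Let class $b\ge0$ consist of the positions in $[2^b,2^{b+1})$, and let it contain $\pi_b$ particles. A set counted by $D^+$ is a union, over all parts and all classes with $\pi_b>0$, of sets of at most $\pi_b$ positions below $2^{b+1}$. Thus $D^+$ is at most the product of the numbers
$$C_b=\sum_{j\le\pi_b}\binom{2^{b+1}}{j}\le\min\Big\{2^{2^{b+1}},\ \big(\mathrm e\,2^{b+1}/\pi_b\big)^{\pi_b}\Big\}.$$
There are three possibilities.

- If $b\le1$, then $C_b\le16\le32^{\pi_b}$.
- If $b\ge2$ and $\pi_{b-1}>2^{b-2}$, then $C_b\le2^{8\pi_{b-1}}$.
- Otherwise, class $b-1$ has at least $2^{b-2}$ positions outside $I$. Give $\lfloor2^{b-2}/\pi_b\rfloor$ of them to each particle of class $b$, disjointly. Each particle and its positions form a set of size $x_b\ge2^{b-2}/\pi_b$, and $C_b\le(32x_b)^{\pi_b}$.

Discard the sets of size one. The remaining sets are disjoint windows of type 1. Multiplying the bounds shows that their box has at least $D^+/2^{13m}$ members.

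Numbering $I^0$ backwards and using holes in place of particles gives, in the same way, a box of type 2 with at least $D^-/2^{13m}$ members. The larger of the two boxes has more than $nR^2$ members and $k<m$ windows.

Add windows to the first group until it has more than $R$ joint states. It then has at most $nR$, so the second group also has more than $R$. Use all joint states of the first group as rows.

For type 1, row operations turn the $\nu-k$ columns common to all members into distinct unit vectors. Up to a common factor, each entry is then a $k\times k$ determinant with one column from each window. Laplace expansion along the columns of the first group gives $R_1\le2^k$.

For type 2, let the rows of $Y^\perp$ be a basis of the kernel of $Y$. By the duality of maximal minors, $\det Y[H]$ equals $\det Y^\perp[\mathcal E\setminus H]$ up to a nonzero factor independent of $H$. The complement of a member has one element in each window, so the preceding bound applies to $Y^\perp$.

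For both types, (5) gives rank at most $\rho2^k\le R$. ∎

### A.4 Recovering coordinates and changing frames

**Lemma 9.** Fix a slice $\psi$ and a set $I\in\mathcal B_{2V}\setminus\mathcal B_V$, and let $g$ be a uniformly random frame. From the values $\psi_H(g)$ with $H\prec I$, one can compute $\psi_I(g)$ in $\mathrm{poly}(V)$ field operations, with error probability at most $m/q$.

*Proof.* Take the test of Lemma 8, with windows $X_i$. Choose independent uniform matrices $\gamma_i\in\mathrm{GL}(\mathbb F^{X_i})$. Let $\gamma\in\mathcal G$ act as $\gamma_i$ on $X_i$ and as the identity elsewhere.

Let $H'$ be a member of the box. Then $\det\gamma[H,H']$ is zero unless $H$ is also a member, in which case it equals $\prod_i\det\gamma_i[H\cap X_i,H'\cap X_i]$. By (3),
$$T:=T(\psi,g\gamma)=T'+\tau\,uv^{\mathsf T},\qquad\tau=\psi_I(g).$$
The matrix $T'$ collects the terms with $H\ne I$, and so is known. The vectors $u$ and $v$ are also known. Their entries are products, over the first and second groups respectively, of entries of the vectors
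$$u_i=\big(\det\gamma_i[I\cap X_i,S]\big)_{S\text{ a state of }X_i}.$$

Each $u_i$ is a row of $\gamma_i$ or of its cofactor matrix, so it is nonzero. Multiplying $\gamma_i$ on the right by a matrix $h$ of determinant one preserves its distribution, and multiplies $u_i$ by $h$ or by $h^{-\mathsf T}$. These matrices act transitively on the nonzero vectors. Hence the $u_i$ are independent uniform nonzero vectors.

Since $g$ is uniform, $g\gamma$ is independent of $\gamma$. Condition on $g\gamma$, which fixes $T$. By Lemma 8, there are nonzero vectors $\lambda,\xi$ with $\lambda^{\mathsf T}T=0$ and $T\xi=0$. Both $\lambda^{\mathsf T}u$ and $v^{\mathsf T}\xi$ are nonzero multilinear forms in the $u_i$. A nonzero linear form vanishes at a uniform nonzero vector with probability at most $1/q$. Substituting the $u_i$ one at a time shows that both values are nonzero with probability at least $1-m/q$.

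Assume that they are nonzero. In particular, $u$ is outside the column space of $T$. Now solve $T'x=u$.

- If $\tau=0$, then $T'=T$ and there is no solution.
- If $\tau\ne0$, then $T'\xi=\tau(v^{\mathsf T}\xi)u$, so there is a solution. Every solution satisfies $Tx=(1+\tau v^{\mathsf T}x)u$, which forces $\tau v^{\mathsf T}x=1$.

We return $0$ if there is no solution, and $1/(v^{\mathsf T}x)$ otherwise. ∎

**Lemma 10.** Fix a slice $\psi$ and $h\in\mathcal G$, and let $g$ be a uniformly random frame. The sketch of $\psi$ at $gh$ can be computed from its sketch at $g$ in $|\mathcal B_{2V}|\,\mathrm{poly}(V)$ field operations, with error probability $O(n^3m|\mathcal B_{2V}|/q)$.

*Proof.* By Gaussian elimination, write $h=h_1\cdots h_t$ with $t=O(n^3)$, where each factor acts on one position or on two adjacent positions of a part. Each intermediate frame $g'=gh_1\cdots h_i$ is uniform.

Given the sketch at $g'$, use Lemma 9 to compute all coordinates indexed by $\mathcal B_{2V}$, in an order that extends $\preceq$. For $I\in\mathcal B_V$, equation (3) expresses $\psi_I(g'h_{i+1})$ through $\psi_I(g')$ and at most one other value $\psi_{I'}(g')$, where $I'$ differs from $I$ by an adjacent exchange. Lemma 7(b) gives $I'\in\mathcal B_{2V}$. We thus obtain the sketch at $g'h_{i+1}$.

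For the error bound, consider an execution in which every call to Lemma 9 receives the true input values, and apply a union bound to those calls. If none of them fails, the actual execution coincides with this one. ∎

## Appendix B: Proofs of the Main Results

### B.1 Proof of Lemma 1

Suppose that neuron $i$ is on worker $p$ and that its modified column has exactly $k$ nonzero cross entries. Each local entry contributes at least $\min(W_{ji}^2,\eta_1)$ to the objective. Each nonzero cross entry contributes at least $\eta_1$, and each zero cross entry contributes $W_{ji}^2$. The column therefore contributes at least $c(i,(p,k))$.

Conversely, keep the local entries with $W_{ji}^2>\eta_1$ and the $k$ cross entries of largest magnitude. This contributes at most $c(i,(p,k))$ and uses at most $k$ cross-edges. Summing over the neurons proves both inequalities. ∎

### B.2 Proof of Lemma 2

Among the configurations attaining $F(K+1)$, choose $x'$ to differ from $x$ on as few neurons as possible. For each changed neuron, draw an arc from its worker in $x$ to its worker in $x'$, allowing loops. The loads agree, so the arcs decompose into cycles with at most $P$ arcs each. Each cycle changes the count by an integer of magnitude at most $\Delta=Pd$, and these integers sum to 1.

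No nonempty collection of the cycles has sum zero. Indeed, applying such a collection to $x$ could not decrease the cost, because $x$ attains $F(K)$. Undoing it in $x'$ would then give an optimal configuration closer to $x$.

Order the cycles as follows. When the partial sum is at most 0, take a cycle with positive change. Otherwise, take one with nonpositive change. Such a cycle exists as long as any cycles remain, because the total is 1. All partial sums lie in $[1-\Delta,\Delta]$, and they are distinct by the previous paragraph. There are therefore fewer than $2\Delta$ cycles, and fewer than $\ell=2P\Delta$ changed neurons.

Suppose that a neuron $i$ changes from $o$ to $o'$ but is not on the shortlist of $(o,o')$. That shortlist has $\ell$ neurons, so it contains an unchanged neuron $i'$. Change $i'$ from $o$ to $o'$ instead of $i$. This preserves the loads, the count and the number of changed neurons, and it does not increase the cost. Repeating the replacement proves the lemma. ∎

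### B.3 Proof of Theorem 3

Number the choices $1,\dots,n$, and put $\hat c_e=2^nc_e+2^{e-1}$. A feasible set that minimizes $\hat c$ also minimizes $c$, and the last $n$ bits of its cost identify it. It suffices to compute the minimum of $\hat c$.

Let $L=B+n$ and $c^j_e=\lfloor\hat c_e/2^{L-j}\rfloor$, so that $c^0=0$ and $c^L=\hat c$. Let $\mu_j$ be the minimum of $c^j$ over the feasible sets. For $0\le s\le\nu$, let $\psi^{j,s}$ be the slice of cost $\mu_j+s$. Choose independent uniform frames $g_0,\dots,g_L$. At stage $j$ we hold $\mu_j$ and the sketches of $\psi^{j,0},\dots,\psi^{j,\nu}$ at $g_j$.

*Initialization.* We have $\mu_0=0$. Equation (4) with $z=1$ gives the sketch of $\psi^{0,0}$, and the other slices are zero.

*Revealing the next bit.* Write $c^{j+1}=2c^j+\beta$ with $\beta\in\{0,1\}^{\mathcal E}$, and let $D_t=\mathrm{diag}(t^{\beta_e})$. Then
$$\psi^{j,s}_I(D_tg_{j+1})=\sum_H\psi^{j,s}(H)\,t^{\beta(H)}\det g_{j+1}[H,I]$$
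is a polynomial in $t$ of degree at most $\nu$.

For each fixed $t\ne0$, the frame $h=g_j^{-1}D_tg_{j+1}$ is independent of $g_j$. Conditioning on $h$, we can apply Lemma 10 to obtain the sketch at $D_tg_{j+1}$. We do this for $\nu+1$ distinct nonzero values of $t$, and interpolate.

For $0\le a\le2\nu$, let $\chi^a$ be the indicator function of the feasible sets with $c^{j+1}(H)=2\mu_j+a$. Any such set has $0\le c^j(H)-\mu_j\le a/2\le\nu$. Hence
$$\chi^a_I(g_{j+1})=\sum_{0\le s\le a/2}[t^{a-2s}]\ \psi^{j,s}_I(D_tg_{j+1}),$$
where $[t^i]$ extracts a coefficient. This gives the sketch of every $\chi^a$.

*Finding the new minimum.* Let $a^*$ be the least $a$ with $\chi^a\ne0$. A set that is optimal for $c^j$ shows that $a^*\le\nu$. Therefore
$$\mu_{j+1}=2\mu_j+a^*,\qquad\psi^{j+1,s}=\chi^{a^*+s}\quad(0\le s\le\nu).$$

The algorithm takes for $a^*$ the least $a$ with $\chi^a_{I^0}(g_{j+1})\ne0$. The polynomial $\chi^{a^*}_{I^0}(g)$ has degree $\nu$ in the entries of the blocks of $g$. It is nonzero, since a suitable block permutation matrix gives it the value 1. A uniform block-diagonal matrix is invertible with probability at least $1-n/q\ge1/2$. By the Schwartz–Zippel lemma, the choice of $a^*$ is wrong with probability at most $2\nu/q$.

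*Error probability.* There are $L(\nu+1)^2$ calls to Lemma 10 and $L$ choices of $a^*$. As in Lemma 10, apply a union bound to the execution with true inputs. Since $|\mathcal B_{2V}|\le2^n$, the total error probability is at most $L\,2^n\,\mathrm{poly}(V)/q$.

To sample an invertible matrix, we draw its entries uniformly and abort if it is singular. The total probability of aborting obeys the same bound.

We choose $q=2^\kappa$, with $\kappa=O(n+\log(LV))$ large enough to make the sum at most $1/3$. Taking $\kappa$ of the form $2\cdot3^i$ gives an explicit field, because $X^\kappa+X^{\kappa/2}+1$ is then irreducible over $\mathbb F_2$.

*Running time.* The total time is $|\mathcal B_{2V}|\,\mathrm{poly}(V,L)$. Lemma 7(a) and $V=(nd)^{O(1)}$ give the stated bound. ∎

### B.4 Proof of Theorem 4

There are at most $P(d+1)=O(d^2)$ options. After clearing denominators, their costs are integers with $O(B+\log d)$ bits.

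For count zero, the problem is a transportation problem with $N$ unit supplies and $P$ sinks. Brenner's successive shortest path algorithm [3] finds an integral optimum in $O(NP^2(\log N+P\log P))$ operations.

Suppose that the current configuration attains $F(K)$. The shortlists contain at most $P^2(d+1)^2\ell=O(d^7)$ neurons. Take these neurons as items and their options as choices, with one part for each worker. Subtract the contributions of the frozen neurons from the loads and from $K+1$. This is a core problem with $n=d^{O(1)}$. By Lemma 2, it is feasible, and its optimum gives a configuration attaining $F(K+1)$.

Feasibility and cost can be checked directly. Thus $O(\log(dN))$ runs of Theorem 3 reduce the failure probability of a step to $(dN)^{-2}$. There are $K_{\max}\le dN$ steps, so all of them succeed with probability at least $1-1/(dN)$. Lemma 1 then gives the frontier, and Remark 1 gives the solutions of (1) and (2).

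To maintain the shortlists, keep a balanced search tree for each pair of options. Building the trees takes $N\,\mathrm{poly}(d,B,\log N)$ time. Each step reads and updates $d^{O(1)}$ entries. Multiplying the time of Theorem 3 by the $O(dN\log(dN))$ calls proves the bound. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Proposition 5

Let $t=d/2$, and give each worker $t$ inputs and one neuron. Neuron 2 has only zero weights. Neuron 1 has weight 1 on every input of worker 1, weight $t$ on $t-1$ inputs of worker 2, and weight 0 on the remaining input. Set $\epsilon=t-1$. Placing neuron 1 on worker 2 and keeping one cross-edge meets the error bound.

Consider a minimizer of (2) with error at most $\epsilon$. If neuron 1 is on worker 1, none of its $t-1$ nonzero cross weights can be removed, since $t^2>\epsilon$.

Otherwise, suppose that neuron 1 is on worker 2 and keeps $k<t$ cross-edges. The error bound forces $k\ge1$, and the objective is at least $t-k+\eta_2k$. Removing all cross-edges gives objective $t$, so $\eta_2\le1$. Moving neuron 1 to worker 1 without pruning gives objective $\eta_2(t-1)$. This is smaller by at least $(t-k)(1-\eta_2)+\eta_2>0$, a contradiction. ∎

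### C.2 Proof of Proposition 6

Identify the two sides of the graph with the neurons and the workers, and set every load to 1. Put $C=c^*+1$. Cap all costs at $C$, and add the missing edges as blue edges of cost $C$. Let $c_{ip}$ be the cost of edge $(i,p)$, and let $h_{ip}\in\{0,1\}$ indicate that it is red.

Define $s_{ip}=3C-c_{ip}-2Ch_{ip}\in[0,3C]$. Using powers of 4, write $s_{ip}$ as a sum of $O(1+\log C)$ integer squares, each at most $C$. The weights from worker $p$ to neuron $i$ are the corresponding square roots, together with one *large* weight if $h_{ip}=1$. Pad all blocks with zeros to a common length. Set
$$K=\sum_{i,p}h_{ip}-k,\qquad\epsilon=\sum_{i,p}s_{ip}-3NC+2Ck+c^*,$$
and choose the large weights to be nonzero with squares greater than $\epsilon$.

Consider an assignment with $h$ red edges and cost $c$. To have error at most $\epsilon$, it must keep all its large cross weights. There are $K+k-h$ of them, so a budget of $K$ cross-edges requires $h\ge k$. Each of the remaining $h-k$ cross-edges saves at most $C$ in error. The error is therefore at least
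$$\sum_{i,p}s_{ip}-(3NC-c-2Ch)-C(h-k)=\epsilon+(c-c^*)+C(h-k),$$
and this value is attained when $h=k$. Since $C>c^*$, it is at most $\epsilon$ exactly when $h=k$ and $c\le c^*$. Hence (1) has a solution with at most $K$ cross-edges if and only if the required matching exists. ∎
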